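# THE EPI-DISTANCE AND EPIGRAPHICAL REGULARIZATION: A ONE-VARIABLE PROOF OF THE COMPARISON THEOREM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Both inequalities of the Attouch–Wets comparison between the epi-distance and the distance of regularizations, for proper functions with a common minorant of power type on a normed space, are derived from one identity. It expresses a regularization as an infimum, over a single real variable, of a function of the distance to the epigraph.

## 1. PRELIMINARIES

Two minimization problems can be compared through their epigraphs, or through the values of their regularizations. The first comparison is usually easier to estimate, while the second behaves better under duality. The central result of Attouch and Wets [3, Theorems 3.4 and 3.7] is that each controls the other. Their results on the epi-distance topology, on conjugation and on subgradient mappings rest on this comparison theorem.

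In [3] its two halves are proved by separate methods. The first half is obtained from three lemmas on regularized functions and the Kenmochi conditions. A second proof, in the Appendix of [3], bounds an approximate minimizer and carries it from one epigraph to the other by the same conditions. The second half uses two more lemmas and a triangle inequality for the epi-distance. We know of no shorter proofs in the same generality. For related later work, see the qualitative finite-dimensional result in Rockafellar and Wets [6, Theorem 7.37], and the treatment of infima and of the Kenmochi conditions in Royset [7].

In this paper we show that the regularization at $x$ is determined, through an exact formula, by the distances to the epigraph from the points of the vertical line $\{x\}\times\mathbb R$. The formula replaces a minimization over the whole space by the minimization of a continuous, coercive function of one real variable. This problem has a solution even when the original one does not, and each half of the theorem follows in a few lines by examining that solution. We need neither the Kenmochi conditions nor the triangle inequality for the epi-distance, and no estimate on the continuity or the epigraphs of regularized functions.

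Three elementary ingredients are shared with [3]: the kernel outgrows the minorant, the kernel is Lipschitz on bounded intervals, and distance functions satisfy inequality (1.2) of [3], whose short proof is included below. We have not met the formula itself in the literature. Its closest relative appears to be the link between the proximal map of a convex function and the Euclidean projection on its epigraph, for which see Friedlander, Goodwin and Hoheisel [4].

The formula is established in §2 and the comparison theorem in §3. These two sections use no outside results. §4, which is not part of the proof, records some consequences and the limits of their validity.

Let $X$ be a normed linear space. We give $X\times\mathbb R$ the norm $\max\{\|x\|,|t|\}$, with closed unit ball $\mathbb B$, and write $C_\rho:=C\cap\rho\mathbb B$. A function $f:X\to\mathbb R\cup\{\infty\}$ is *proper* if $f\not\equiv\infty$. For such a function, set

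$$\Delta_f(z):=d(z,\operatorname{epi}f),\qquad z=(x,t)\in X\times\mathbb R.$$

This function is finite and 1-Lipschitz. It is nonincreasing in $t$, because an epigraph is stable under upward translations. For $\rho\ge0$, the *$\rho$-epi-distance* is

$$\operatorname{haus}_\rho(f,g):=\max\Big\{\sup_{(\operatorname{epi}f)_\rho}\Delta_g,\ \sup_{(\operatorname{epi}g)_\rho}\Delta_f\Big\}.$$

Here and below, $\sup\emptyset=0$. Given $p\in[1,\infty)$, $\lambda>0$, $\alpha_0\ge0$ and $\alpha_1\in\mathbb R$, put, for $r\ge 0$,

$$k(r):=\frac{r^p}{p\lambda},\qquad h(r):=r+k(r),\qquad m(r):=\alpha_0r^p+\alpha_1.$$

The *epigraphical regularization* of $f$ and the associated distance are

$$f_\lambda(x):=\inf_{u\in X}\{f(u)+k(\|x-u\|)\},\qquad d_{\lambda,\rho}(f,g):=\sup_{\|x\|\le\rho}|f_\lambda(x)-g_\lambda(x)|.$$

Our hypothesis will be

$$f,g\text{ are proper},\qquad f,g\ge-m(\|\cdot\|),\qquad p\lambda\alpha_0<1.\tag{H}$$

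In [3] the last condition is replaced by $2^{p-1}p\lambda\alpha_0<1$, which implies it.

## 2. REGULARIZATION ALONG A VERTICAL LINE

**Lemma 2.1.** *For every proper function $f$ and every $x\in X$,*

$$f_\lambda(x)=\inf_{t\in\mathbb R}\big\{t+h(\Delta_f(x,t))\big\}.\tag{2.1}$$

*Proof.* Fix $(u,a)\in X\times\mathbb R$. The distance from $(x,t)$ to $(u,a)$ is at least $a-t$ and at least $\|x-u\|$, and it equals both when $t=a-\|x-u\|$. Hence

$$a+k(\|x-u\|)=\min_{t\in\mathbb R}\big\{t+h(\|(x,t)-(u,a)\|)\big\}.$$

Take the infimum over $(u,a)\in\operatorname{epi}f$ and exchange the two infima. Since $h$ is continuous and increasing, the result is (2.1). □

To locate the solutions of (2.1), define for a given $\rho\ge0$

$$R(c):=\sup\{r\ge0: k(r)\le c+m(\rho+r)\},\qquad c\in\mathbb R.$$

The function $R$ is nondecreasing. It is finite under (H), because $r^{-p}[k(r)-m(\rho+r)]$ tends to $(p\lambda)^{-1}-\alpha_0>0$ as $r\to\infty$.

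**Lemma 2.2.** *Assume* (H). *If $\|x\|\le\rho$ and $t+h(\Delta_f(x,t))\le c$, then*

$$\Delta_f(x,t)\le R(c)\qquad\text{and}\qquad -R(c)-m(\rho+R(c))\le t\le c.$$

*In particular, the infimum in* (2.1) *is finite and attained.*

*Proof.* Let $r=\Delta_f(x,t)$. For each $s>r$, the epigraph contains a point $(u,a)$ with $\|u\|\le\rho+s$ and $a\le t+s$, and therefore $t+s\ge-m(\rho+s)$. Letting $s\downarrow r$ and using the assumption, we get

$$-m(\rho+r)\le t+r\le c-k(r).$$

The outer terms give $r\le R(c)$, and the bounds on $t$ follow. The continuous function of $t$ in (2.1) thus has bounded sublevel sets, so it has a minimum. □

## 3. THE COMPARISON THEOREM

For the first inequality, we solve (2.1) for one function and use the solution as a trial value for the other.

**Theorem 3.1.** *Assume* (H), *and let $\rho\ge0$ and $\rho_0\ge\max\{\Delta_f(0),\Delta_g(0)\}$. Then*

$$d_{\lambda,\rho}(f,g)\le\beta\operatorname{haus}_\gamma(f,g),\tag{3.1}$$

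*where $\beta$ and $\gamma$ depend only on $\rho,\rho_0,\alpha_0,\alpha_1,\lambda,p$. One can take $\beta=h'(2T)$ and $\gamma=3T$, with*

$$c:=h(\rho+\rho_0),\qquad T:=1+\max\{c,\ R(c)+m(\rho+R(c))\}.$$

*Proof.* Let $\|x\|\le\rho$, let $t$ attain the infimum in (2.1), and put $z=(x,t)$. The trial value $0$ shows that this infimum is at most $c$. By Lemma 2.2, and since $\rho+\rho_0<T$, we have

$$\|z\|\le T,\qquad \Delta_f(z)<2T,\qquad\Delta_g(z)<2T.$$

Points outside $3T\mathbb B$ are farther than $2T$ from $z$, so $\Delta_f(z)$ is the distance from $z$ to $(\operatorname{epi}f)_{3T}$. On that set $\Delta_g\le\operatorname{haus}_{3T}(f,g)$, whence $\Delta_g(z)\le\Delta_f(z)+\operatorname{haus}_{3T}(f,g)$. Now use the same $t$ in (2.1) for $g$. As $0\le h'\le h'(2T)$ on $[0,2T]$,

$$g_\lambda(x)-f_\lambda(x)\le h(\Delta_g(z))-h(\Delta_f(z))\le h'(2T)\operatorname{haus}_{3T}(f,g).$$

Exchanging $f$ and $g$ completes the proof. □

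For the second inequality, the solution of (2.1) supplies a point of the vertical line that is close to the epigraph.

**Theorem 3.2.** *Assume* (H), *let $\rho\ge0$, and put $\eta:=d_{\lambda,\rho}(f,g)$. Then*

$$\operatorname{haus}_\rho(f,g)\le\max\{\eta,\ R(\rho+\eta)\}.\tag{3.2}$$

*If $\rho\ge\max\{\Delta_f(0),\Delta_g(0)\}$, then also*

$$\operatorname{haus}_\rho(f,g)\le\max\{\eta,\ R(3\rho)\}.\tag{3.3}$$

*Proof.* Let $(x,a)\in(\operatorname{epi}f)_\rho$, let $t$ attain the infimum in (2.1) for $g$, and put $r=\Delta_g(x,t)$. Since $f_\lambda(x)\le f(x)\le a$,

$$t+r+k(r)=g_\lambda(x)\le a+\eta\le\rho+\eta.$$

If $t\le a$, then $\Delta_g(x,a)\le r\le R(\rho+\eta)$, by monotonicity and Lemma 2.2. If $t>a$, then $\Delta_g(x,a)\le r+t-a\le\eta$. Exchanging $f$ and $g$ gives (3.2).

Under the additional assumption, $\operatorname{haus}_\rho(f,g)\le2\rho$. This gives (3.3) when $\eta\ge2\rho$, and (3.2) gives it when $\eta<2\rho$. □

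It remains to match these statements with those of [3]. Given $x_f\in\operatorname{dom}f$ and $x_g\in\operatorname{dom}g$, take

$$\rho_0=\max\{\|x_f\|,|f(x_f)|,\|x_g\|,|g(x_g)|\}.$$

Theorem 3.1 is then [3, Theorem 3.4], with the same dependence of the constants. That theorem also admits the function $\infty$, a trivial case: either both functions are $\infty$, or $\operatorname{haus}_\gamma(f,g)=\infty$ for large $\gamma$.

Next, suppose $2^{p-1}p\lambda\alpha_0<1$. Inserting $(\rho+r)^p\le2^{p-1}(\rho^p+r^p)$ in the definition of $R$ yields

$$R(c)\le\left[\frac{p\lambda\,(2^{p-1}\alpha_0\rho^p+c+\alpha_1)^+}{1-2^{p-1}p\lambda\alpha_0}\right]^{1/p}.\tag{3.4}$$

For $\rho\ge\max\{\Delta_f(0),\Delta_g(0)\}$, inequality (3.3) therefore implies the bound of [3, Theorem 3.7],

$$\operatorname{haus}_\rho(f,g)\le d_{\lambda,\rho}(f,g)+2\left[\frac{p\lambda\,(2^{p-1}\alpha_0(9\rho)^p+9\rho+\alpha_1)}{1-2^{p-1}p\lambda\alpha_0}\right]^{1/p}.$$

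Indeed, (3.3) has a maximum in place of the sum, and its error term is at most half as large.

## 4. CONSEQUENCES AND LIMITATIONS

We first recover the equivalence of the two modes of convergence [3, Theorem 4.4], for functions with a common minorant.

**Corollary 4.1.** *Let $f$ and the members of a filtered family $\{f^\nu\}$ be proper and minorized by $-m(\|\cdot\|)$. Then $\operatorname{haus}_\rho(f^\nu,f)\to0$ for all $\rho$ if and only if $d_{\lambda,\rho}(f^\nu,f)\to0$ for all $\rho$ and all $\lambda>0$ with $p\lambda\alpha_0<1$.*

*Proof.* If the epi-distances tend to $0$, then eventually $\Delta_{f^\nu}(0)\le\Delta_f(0)+1$, and (3.1) applies with fixed constants. Conversely, (3.2) gives $\limsup_\nu\operatorname{haus}_\rho(f^\nu,f)\le R(\rho+1)$, which tends to $0$ with $\lambda$ by (3.4). □

The distance $d^\#_{\lambda,\rho}$ of [2, 3] also takes linear perturbations into account. It can be written

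$$d^\#_{\lambda,\rho}(f,g)=\sup\{d_{\lambda,\rho}(f-v,g-v):v\in X^*,\ \|v\|_*\le\rho\}.$$

**Corollary 4.2.** *Under the assumptions of Theorem 3.1, and provided that $\lambda(\alpha_0+\rho)<1$ when $p=1$,*

$$d^\#_{\lambda,\rho}(f,g)\le\beta^\#\operatorname{haus}_{\gamma^\#}(f,g),\tag{4.1}$$

*with constants depending only on $\rho,\rho_0,\alpha_0,\alpha_1,\lambda,p$. Moreover, Theorem 3.2 holds with $\eta=d^\#_{\lambda,\rho}(f,g)$.*

*Proof.* The last assertion follows from $d_{\lambda,\rho}\le d^\#_{\lambda,\rho}$. For (4.1), choose $\alpha_0',\alpha_1'$ with $p\lambda\alpha_0'<1$ and $m(r)+\rho r\le\alpha_0'r^p+\alpha_1'$ on $\mathbb R_+$. For $\|v\|_*\le\rho$, the pair $f-v$, $g-v$ satisfies (H) with these coefficients.

The linear map $(u,a)\mapsto(u,a-\langle v,u\rangle)$ carries $\operatorname{epi}f$ onto $\operatorname{epi}(f-v)$, and likewise for $g$. This map and its inverse have norm at most $1+\rho$. Thus $\Delta_{f-v}(0)$ and $\Delta_{g-v}(0)$ are at most $(1+\rho)\rho_0$, and

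$$\operatorname{haus}_\gamma(f-v,g-v)\le(1+\rho)\operatorname{haus}_{(1+\rho)\gamma}(f,g).$$

Apply Theorem 3.1 to $f-v$ and $g-v$. □

*Remark 4.3.* The restrictions on $\lambda$ in (3.1) and (4.1) cannot be relaxed. On $X=\mathbb R$, with $\alpha_1=0$, let $f(0)=g(0)=1$ and $g(n)=-\alpha_0n^p$, all other values being $\infty$. Then $\operatorname{haus}_\gamma(f,g)=0$ once $n>\gamma$. If $p\lambda\alpha_0\ge1$, however, $g_\lambda(0)\le0$ while $f_\lambda(0)=1$. If $p=1$ and $\lambda(\alpha_0+\rho)\ge1$, the same happens to $g-v$ and $f-v$ with $v=\rho$. The proviso for $p=1$, which is absent from [3, Theorem 3.9], is therefore necessary.

*Remark 4.4.* Corollary 4.2 gives the two inequalities that [3, Theorem 3.9] is meant to summarize. They are printed there as a chain,

$$d^\#_{\lambda,\rho}\le\beta^\#\operatorname{haus}_\gamma\le\beta^\#d^\#_{\lambda,9\rho}+\kappa,\qquad\kappa\to0\text{ as }\lambda\to0.$$

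We keep them separate because the chain fails with constants independent of the functions. Take $X=\mathbb R$, $p=2$, $\rho=1$, $m=0$ and $\lambda<1$, and let $\delta_C$ denote the indicator function of $C$. In the first inequality, the pair $\delta_{\{0\}},\delta_{\{1/2\}}$ forces $\beta^\#\ge1/\lambda$, and the pair $\delta_{\{0\}}+\frac12$, $\delta_{\{0\}}+\frac34$ forces $\gamma\ge\frac12$.

Now let $f=\delta_{\{-\sqrt\lambda,\sqrt\lambda\}}$ and $g=\min\{f,\delta_{\{0\}}+\frac12\}$. The function $g(u)+u^2/(2\lambda)$ is constant on $\operatorname{dom}g$. After any affine function is added, its minimum is still attained at one of the points $\pm\sqrt\lambda$. Hence $d^\#_{\lambda,9}(f,g)=0$, whereas $\operatorname{haus}_\gamma(f,g)=\sqrt\lambda$. This forces $\kappa\ge\lambda^{-1/2}$.

We finish with the estimate for subgradient mappings [3, Theorem 5.2]. Let $X$ be a Hilbert space, $p=2$ and $\lambda=1$. We use the following classical facts [5] about a proper lower semicontinuous convex function $g$. It has a continuous affine minorant. The infimum defining $g_1(z)$ is attained at a unique point $J^gz$, which satisfies $z-J^gz\in\partial g(J^gz)$. The map $J^g$ is nonexpansive.

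The distance $\operatorname{haus}_\rho(\partial f,\partial g)$ is defined as in §1, with graphs in place of epigraphs and the maximum norm on $X\times X$. The first inequality below is a version of [1, Theorem 2.33], and the route is that of [3].

**Corollary 4.5.** *Let $f,g$ be proper lower semicontinuous convex functions on a Hilbert space, let $\rho\ge0$, and put $\sigma:=3\rho+\max\{\|J^f0\|,\|J^g0\|\}$. Then*

$$\operatorname{haus}_\rho(\partial f,\partial g)\le2\,[d_{1,\sigma}(f,g)]^{1/2}\le2\,[\beta\operatorname{haus}_\gamma(f,g)]^{1/2},$$

*where $\beta,\gamma$ are the constants of Theorem 3.1 for the radius $\sigma$ and a common minorant $-\frac14\|\cdot\|^2-\alpha_1$.*

*Proof.* Such a minorant exists because $f$ and $g$ have affine minorants, so the second inequality is (3.1). Let $(x,y)\in(\operatorname{gph}\partial f)_\rho$, $z=x+y$ and $w=J^gz-x$. Then $(x+w,y-w)\in\operatorname{gph}\partial g$, and both $z$ and $z+w=J^gz+y$ have norm at most $\sigma$.

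From $f(u)\ge f(x)+\langle y,u-x\rangle$ and $\frac12\|\cdot\|^2\ge\langle y,\cdot\rangle-\frac12\|y\|^2$ we obtain

$$f_1(z+w)\ge f(x)+\tfrac12\|y\|^2+\langle y,w\rangle\ge f_1(z)+\langle y,w\rangle.$$

On the other hand,

$$g_1(z+w)\le g(J^gz)+\tfrac12\|y\|^2=g_1(z)+\langle y,w\rangle-\tfrac12\|w\|^2.$$

Subtraction gives $\frac12\|w\|^2\le2d_{1,\sigma}(f,g)$. Exchanging $f$ and $g$ completes the proof. □

## REFERENCES

1. H. Attouch and R. J.-B. Wets, *Isometries for the Legendre-Fenchel transform*, Trans. Amer. Math. Soc. **296** (1986), 33–60.
2. ———, *Another isometry for the Legendre-Fenchel transform*, J. Math. Anal. Appl. **131** (1988), 404–411.
3. ———, *Quantitative stability of variational systems: I. The epigraphical distance*, Trans. Amer. Math. Soc. **328** (1991), 695–729.
4. M. P. Friedlander, A. Goodwin, and T. Hoheisel, *From perspective maps to epigraphical projections*, arXiv:2102.06809, 2021.
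5. J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.
6. R. T. Rockafellar and R. J.-B. Wets, *Variational analysis*, Springer-Verlag, Berlin, 1998.
7. J. O. Royset, *Stability and error analysis for optimization and generalized equations*, SIAM J. Optim. **30** (2020), 752–780; arXiv:1903.08754.
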